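# The Sample Complexity of Least-Squares Pseudo-MDPs: Dimension Exponent 3/2 for Value Iteration and 2 for Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we determine how much data the least-squares factored linear action model needs. This model is a pseudo-MDP with signed transition weights, and both fitted Q-iteration and LSPI plan in it. Suppose that the true transitions are linear in $d$ features and that one well-spread sample is used throughout. For a fixed discount factor and action set, and any state space, we show that value iteration needs $\tilde\Theta(d/\epsilon^2+d^{3/2}/\epsilon)$ transitions to find an $\epsilon$-optimal policy. Earlier bounds were quadratic in $d$. The same rate holds for all solutions of the model's Bellman equation, for which we also find the exact dependence on the horizon in finite MDPs. The upper bounds need no constraint on the weights and extend to kernel features. Policy iteration in the same model needs $\tilde\Theta(d/\epsilon^2+d^2)$ transitions: with fewer, it can cycle forever among bad policies on data for which value iteration is near-optimal.**

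## I. Introduction

A model-based reinforcement learning agent fits a model to observed transitions and then plans in it. With linear features, the natural fitting method is least squares. Yao et al. [1] observed that the result is a *pseudo-MDP*, a model whose transition weights may be negative. It is the model behind RKHS embeddings of MDPs [2], linear fitted Q-iteration and LSPI [3]. They showed that planning in it can diverge or oscillate, and they restored stability by forcing the weights to have $\ell_1$ norm at most one. The standard algorithms use the model unchanged, although with $d$ features this norm can be of order $\sqrt d$. We ask how much data they need when the features describe the transitions exactly.

Cui and Yang [4] proved that planning in the fitted model is minimax optimal when the weights are nonnegative. For signed weights of $\ell_1$ norm $L$, they showed that value iteration needs at most $\tilde O(dL^2/\epsilon^2)$ transitions at a fixed discount factor. They noted that different solvers may then return different policies, and left their analysis open. Covering all linear value functions, as in [5], gives $\tilde O(d^2/\epsilon^2)$ [6]. Both bounds can be quadratic in $d$, whereas a linear number of transitions suffices if every iteration receives new data.

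We show that the answer depends on the solver. For a fixed discount factor and action set, and up to logarithmic factors, the sample complexities are as follows.

| Method | Transitions |
|---|---|
| Value iteration with new data at each step (standard) | $d/\epsilon^2$ |
| Value iteration, or any solution of the Bellman equation | $d/\epsilon^2+d^{3/2}/\epsilon$ |
| Policy iteration (LSPI) | $d/\epsilon^2+d^2$ |

We prove the upper and the lower bounds in the last two rows. Thus the fitted model becomes useful well before $d^2$ transitions are available, but it is not minimax optimal when $\epsilon\gg d^{-1/2}$. Moreover, two solvers that return the same optimal values in every MDP differ here by a factor of $\sqrt d$ in the data they require.

## II. Background and Notation

Consider an MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$ and a transition kernel $\mathcal P$. Let $\mathcal Z=\mathcal X\times\mathcal A$. The reward function $r:\mathcal Z\to[0,1]$ is known, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. We write $\mathcal PV(z)=\int V(x')\mathcal P(dx'|z)$.

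For $q:\mathcal Z\to\mathbb R$ and a policy $\alpha:\mathcal X\to\mathcal A$, let $Mq(x)=\max_aq(x,a)$ and $q_\alpha(x)=q(x,\alpha(x))$. The greedy policy of $q$ breaks ties towards the lowest action index. The functions $V^\alpha,Q^\alpha,V^*,Q^*$ are the usual value functions. We fix an initial distribution $\rho$ and call $\int(V^*-V^\alpha)\,d\rho$ the *loss* of $\alpha$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

Let $\psi$ be a measurable map from $\mathcal Z$ to a separable Hilbert space $\mathcal H$. The data consist of fixed pairs $z_1,\dots,z_n$ and independent next states $X_i'\sim\mathcal P(\cdot|z_i)$. Randomly drawn pairs are covered by conditioning on them. For $\lambda\ge0$ let
$$\Lambda=\lambda I+\sum_i\psi(z_i)\otimes\psi(z_i),\qquad \varphi=\Lambda^{-1/2}\psi,$$
where $\Lambda$ is assumed invertible. The *least-squares model* is
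$$\hat{\mathcal P}V(z)=\sum_{i=1}^n\pi_i(z)V(X_i'),\qquad\pi_i(z)=\langle\varphi(z_i),\varphi(z)\rangle .$$
For $\lambda=0$ this is the model of [1, Section IV-A]. For $\lambda>0$ and kernel features it is that of [2], before normalization. Two quantities will matter:
$$\sigma=\sup_z\|\varphi(z)\|<\infty,\qquad d=\sum_i\|\varphi(z_i)\|^2 .$$
The second is the effective dimension. It equals $\dim\mathcal H$ when $\lambda=0$.

**Assumption A1** For each bounded measurable $V$ there is $\xi(V)\in\mathcal H$ with $\mathcal PV=\langle\psi,\xi(V)\rangle$ and $\lambda\|\xi(V)\|^2\le\|V\|_\infty^2$.

This says that the true MDP is a factored linear action model, also called a linear MDP, and that $\lambda$ is not too large.

**Definition 1** (Balanced Problem)**.** *An MDP, a feature map and pairs $z_1,\dots,z_n$ form a* balanced problem *if A1 holds, $\mathcal H=\mathbb R^d$, $\lambda=0$ and $\sigma^2\le2d/n$.*

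We always have $\sigma^2\ge d/n$, so a balanced sample is as well spread as possible, up to a factor of two. Drawing $n\ge Cd\log(2d)$ pairs from a G-optimal design gives one with high probability [6].

We study three ways of solving the model, none of which clips or normalizes anything. The first takes the greedy policy of a solution of the *Bellman equation*
$$\hat Q=r+\gamma\hat{\mathcal P}M\hat Q.\tag{1}$$
*Value iteration* sets $\hat Q_0=0$ and $\hat Q_{k+1}=r+\gamma\hat{\mathcal P}M\hat Q_k$. *Policy iteration* starts from the greedy policy $\alpha_0$ of $r$. It lets $\hat Q^{\alpha_k}$ solve $q=r+\gamma\hat{\mathcal P}q_{\alpha_k}$ and takes $\alpha_{k+1}$ to be the greedy policy of $\hat Q^{\alpha_k}$. When $\lambda=0$ and $r$ is linear in $\psi$, these two iterations are fitted Q-iteration and LSPI. The latter is also Algorithm 1 of [1] with the least-squares weights.

## III. Error Bounds

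### A. The Bellman Equation and Value Iteration

Given $\delta\in(0,1)$, let
$$\ell=\min\{\log|\mathcal Z|,\;2H\log(2|\mathcal A|)\}+\log(8n|\mathcal A|H/\delta),$$
which is finite even when $\mathcal X$ is infinite, and let
$$\Delta=H\sigma\sqrt\ell\,\big(1+H\sigma\sqrt d\big)\log(2n).$$
Our first main result is the following.[^1]

**Theorem 1.** *Under A1, each of the following holds with probability at least $1-\delta$.*

*(i) If $\Delta\le c$, then (1) has a solution, and the greedy policy of every solution has loss at most $CH\Delta$.*

*(ii) Let $K=\lceil H\log(2n)\rceil$. If $\sqrt K\Delta\le c$, then for all $k\ge1$ the greedy policy of $\hat Q_k$ has loss at most $CH^2\sqrt K\Delta+2H^2\gamma^k$.*

In a balanced problem the bound in (i) is
$$C\sqrt\ell\,\log(2n)\Big(H^2\sqrt{d/n}+H^3d^{3/2}/n\Big).\tag{2}$$
The bounds of [1] and their refinements [7] require the model to be a contraction. Theorem 1 has no such condition. It does not assert that the solution is unique or that value iteration converges, only that all solutions and all late iterates give good policies.

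The proof views a solution of (1) as the optimal action-value function of the *true* MDP, with $\langle\varphi,u\rangle$ added to its rewards. The vector $u$ turns out to have norm about $\sqrt d$. Such reward perturbations can be covered at resolution $\tau$ by $\exp(\tilde O(\sigma^2d/\tau^2))$ functions, far fewer than the $\exp(\tilde O(d))$ needed for all linear value functions. Optimal values are Lipschitz in the rewards, so the possible solutions have equally small covers. Absorbing model error into rewards goes back to the auxiliary MDPs of [8] and [4], where one scalar is perturbed at a time. Here all coordinates are perturbed together and controlled by the dual Sudakov inequality [9].

No finite dimension enters, so the theorem applies to unnormalized RKHS embeddings. Fix $\gamma$ and $\mathcal A$, and suppose that $\sigma^2=O(n^{\beta-1})$, whence $d=O(n^\beta)$. For $\beta<2/3$ the loss is $\tilde O(n^{(\beta-1)/2}+n^{3\beta/2-1})$. For $\beta\le1/2$ the first term dominates, and it is the error bound for a single kernel regression.

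### B. Policy Iteration

Policy improvement is not a Lipschitz operation, so the argument above does not apply to it. A uniform bound over greedy policies gives the next result.

**Theorem 2.** *Let A1 hold with $\mathcal H=\mathbb R^d$ and $\lambda=0$. Suppose that $\Delta\le c$ and $H^3\sigma\sqrt{d\ell}\le c$. Then, with probability at least $1-2\delta$, policy iteration is well defined, and for all $k$ the loss of $\alpha_k$ is at most $CH\Delta+4H(1-\frac1{2H})^k$.*

In a balanced problem the additional condition asks for $n$ of order $d^2$. We will see that this cannot be avoided.

## IV. Lower Bounds

### A. A Family of Balanced Problems

All our examples are deterministic MDPs into which least squares introduces noise of a prescribed form.

Take a deterministic two-action MDP on a finite set $\mathcal X_0$, with successor map $z\mapsto z^+$. It contains states $y_1,\dots,y_m$ and an absorbing state $o$ of reward zero. Attach to each pair $z$ a vector $\mu(z)\in\mathbb R^m$ with $\|\mu(z)\|_2\le1$, equal to zero at $o$ and wherever it is not specified. Let $n\ge d\ge4|\mathcal X_0|+2m$.

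Among the standard basis vectors of $\mathbb R^d$, reserve $e_z,e_z'$ for each pair $z$ and $f_i,f_i'$ for each $i\le m$. For every basis vector add a new state, both of whose actions have that vector as their feature. These states behave as follows.

- The states of $e_z$ and $e_z'$ pay $r(z)$ and move to $z^+$.
- The states of $f_i$ and $f_i'$ pay zero and move to $y_i$ or $o$ with equal probability.
- The remaining new states pay zero and move to $o$.

The original pairs have features
$$\psi(z)=\tfrac12(e_z+e_z')+\tfrac12\sum_i\mu_i(z)(f_i-f_i').$$
Both transitions and rewards are linear in $\psi$, we have $\|\psi\|_2\le1$, and there are at most $2d$ states.

Sample $N=\lfloor n/d\rfloor$ transitions from each new state, and any leftover ones from the state of some $e_z$. Then $\sigma^2\le1/N\le2d/n$, so the problem is balanced. Up to rounding, this is the G-optimal design.

The model replaces each coordinate by its empirical next-state distribution. Hence, for original pairs $z$ and functions with $V(o)=0$,
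$$\hat{\mathcal P}V(z)=V(z^+)+\sum_i\mu_i(z)\,\zeta_i\,V(y_i),\tag{3}$$
where $\zeta_i$ is half the difference between the frequencies of $y_i$ at $f_i$ and at $f_i'$. All solutions and iterates vanish at $o$. The new states are never entered, so we only need to follow $\mathcal X_0$.

The $\zeta_i$ are independent, and each is $1/(4N)$ times a sum of $2N$ random signs. So $|\zeta_i|\le1/2$, the variance is $v^2=1/(8N)\ge d/(8n)$, the fourth moment is at most $3v^4$, and $\Pr(|\zeta_i|>t)\le2e^{-t^2/(2v^2)}$. The Paley–Zygmund inequality gives $\Pr(\sum_i\zeta_i^2\ge mv^2/4)\ge3/16$. By symmetry,
$$\Pr\Big(\sum_i\zeta_i\ge0,\ \sum_i\zeta_i^2\ge mv^2/4\Big)\ge\frac3{32}.\tag{4}$$
In particular, $\Pr(\zeta_i\ge v/2)=\Pr(\zeta_i\le-v/2)\ge3/32$.

Below, $|\mathcal X_0|\le m+4$ and $m\le d/7$, so the construction fits when $d\ge112$. We use an unsampled pair whose feature adds up many sampled directions, a device borrowed from Wang et al. [10]. There it amplifies error when only value functions are linear. Here the transitions themselves are linear.

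### B. The Bias of the Bellman Solution

**Theorem 3.** *Let $d\ge C$, $\gamma\ge1/2$, $0<\epsilon\le cH$ and*
$$d\le n\le c\big(dH^4/\epsilon^2+d^{3/2}H^3/\epsilon\big).$$
*There is a balanced problem with two actions, at most $2d$ states and linear rewards, together with an initial distribution, for which the following holds with probability at least $1/12$. Equation (1) has a unique solution, value iteration converges to it, and its greedy policy has loss at least $2\epsilon$. Every policy iterate $\alpha_k$ with $k\ge1$ has the same loss.*

*Proof.* The process starts at $x_0$, where the reward is zero, action 1 leads to $h$ and action 2 leads to $g$. The states $h$, $g$ and $y_i$ are absorbing, with rewards $0$, $4\epsilon/H$ and $1$, and their two actions are identical. Action 1 at $x_0$ has loss $4\gamma\epsilon\ge2\epsilon$. Writing $\hat V=M\hat Q$, we have $\hat V(g)=4\epsilon$, so it suffices to make $\hat V(h)>4\epsilon$. Put $w=\gamma Hv$, so that $w^2\ge H^2d/(32n)$.

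*First construction.* Let $m=1$ and $\mu(h,\cdot)=1$. By (3), $\hat V(y_1)=H$ and $\hat V(h)=\gamma H^2\zeta_1$. With probability at least $3/32$ this is at least $Hw/2$. The construction therefore succeeds if $w>8\epsilon/H$, which covers $n\le cdH^4/\epsilon^2$.

*Second construction.* Fix an absolute $w_0>0$ such that $2\lceil w^{-4}\rceil e^{-1/(8w^2)}\le1/96$ for all $w\le w_0$. If $w>w_0$, the first construction succeeds once $\epsilon\le w_0H/8$. So assume $w\le w_0$, and let $m=\min\{\lfloor d/7\rfloor,\lceil w^{-4}\rceil\}$.

Let $\mu(y_i,\cdot)$ be the $i$th unit vector, and let $\mu(h,\cdot)=m^{-1/2}(1,\dots,1)$. Put $t_i=\gamma H\zeta_i$. With probability at least $3/32-1/96=1/12$, the event in (4) holds and all $|t_i|\le1/2$. Then (3) gives $\hat V(y_i)=H/(1-t_i)$ and
$$\hat V(h)=\frac H{\sqrt m}\sum_i\frac{t_i}{1-t_i}\ge\frac H{\sqrt m}\sum_i\Big(t_i+\frac23t_i^2\Big)\ge\frac H6\sqrt m\,w^2\ge\frac H6\min\Big\{\sqrt{d/8}\;w^2,\,1\Big\}.$$
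This exceeds $4\epsilon$ when $\epsilon\le cH$ and $n\le cd^{3/2}H^3/\epsilon$.

In both constructions the equations away from $x_0$ are linear and triangular. Their diagonal coefficients, $\gamma$ or $\gamma(1+\zeta_i)$, lie in $(0,1)$ on the events considered. This gives uniqueness and convergence. The only real decision is at $x_0$, which is never revisited, so $\hat Q^\alpha=\hat Q$ for every $\alpha$. ∎

The term $d^{3/2}/n$ is a bias. The same noise $\zeta_i$ enters the value of $y_i$ and the weight that $h$ puts on $y_i$, and the resulting squares add up. Second-order terms of this kind appear in upper bounds for evaluating a fixed policy [11] and as biases of smooth Z-estimators [12]. Theorem 1 shows that the nonsmooth maximization in (1) causes nothing worse.

### C. Oscillation of Policy Iteration

**Theorem 4.** *Let $d\ge C$, $\gamma\ge1/2$ and $d\le n\le cd^2$. There is a balanced problem with two actions, at most $2d$ states and linear rewards, together with an initial distribution, for which the following holds with probability at least $1/2$. Policy iteration is well defined and alternates forever between two policies, each of loss at least $1/48$.*

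*Proof.* Let $m=\lfloor d/7\rfloor$ and $\kappa=10^{-4}$, and let $\rho$ be uniform on the $y_i$. The states behave as follows.

- State $g$ pays 1 and moves to $o$.
- State $h$ pays 0. Action 1 leads to $o$ and has $\mu=\kappa m^{-1/2}(1,\dots,1)$. Action 2 leads to $g$.
- State $y_i$ pays 1. Action 1 leads to $h$. Action 2 leads to $o$, and its $\mu$ is $-1/4$ times the $i$th unit vector.

Thus $V^*(y_i)=1+\gamma^2$. For a policy $\alpha$, write $q=\hat Q^\alpha$ and $V=q_\alpha$. By (3),
$$q(h,1)=\frac{\gamma\kappa}{\sqrt m}\sum_i\zeta_iV(y_i),\qquad q(h,2)=\gamma,$$
$$q(y_i,1)=1+\gamma V(h),\qquad q(y_i,2)=1-\tfrac14\gamma\zeta_iV(y_i).$$

Let $S=m^{-1/2}\sum_i\zeta_i$. By Chebyshev's inequality, for large $d$ the following event has probability at least $1/2$: $|S|\le2v$, and at least $m/12$ indices satisfy $\zeta_i\le-v/2$. We work on this event.

Rewards do not depend on actions, so $\alpha_0$ takes action 1 everywhere. Its loss is $\gamma^2\ge1/4$. Its evaluation has the unique solution
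$$V(y_i)=Y=\frac1{1-\gamma^2\kappa S}\in(0,2),\qquad V(h)=\gamma\kappa SY<\gamma .$$
Hence $\alpha_1$ takes action 2 at $h$, and takes action 2 at $y_i$ exactly when $i\in I=\{i:\zeta_i<-4\gamma\kappa S\}$. The threshold here is at most $8\kappa v$ in absolute value. So $I$ contains every $i$ with $\zeta_i\le-v/2$, and the loss of $\alpha_1$ is $\gamma^2|I|/m\ge1/48$.

Evaluating $\alpha_1$ gives $V(h)=\gamma$ and $V(y_i)=1+\gamma^2$ for $i\notin I$. For $i\in I$ it gives $V(y_i)=1/(1+\gamma\zeta_i/4)\in[8/9,8/7]$. Since
$$q(y_i,2)\le1+\gamma/4<1+\gamma^2=q(y_i,1),$$
the policy $\alpha_2$ takes action 1 at every $y_i$.

For $i\in I$ the gap $1+\gamma^2-V(y_i)$ lies in $[1/10,2]$, and $\zeta_i\le8\kappa v$. Therefore, for large $d$,
$$\sum_i\zeta_iV(y_i)=(1+\gamma^2)\sqrt m\,S-\sum_{i\in I}\zeta_i\big(1+\gamma^2-V(y_i)\big)\ge mv\Big(\frac1{240}-16\kappa-\frac4{\sqrt m}\Big)\ge\frac{mv}{500}.$$
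Thus $q(h,1)\ge\gamma\kappa\sqrt m\,v/500$. As $mv^2\ge d^2/(64n)$, this exceeds $\gamma$ when $n\le cd^2$. So $\alpha_2$ also takes action 1 at $h$, and $\alpha_2=\alpha_0$. ∎

Policy oscillation is well known to result from approximation error [13], [14], [1]. In Theorem 4 there is none. The improvement step records the signs of the noise in the policy, and the next evaluation correlates these signs with the same noise. By Theorem 1, value iteration is near-optimal on this very sample once $n$ exceeds $d^{3/2}$ by logarithmic factors, for fixed $\gamma$.

### D. Sample Complexity

Define the sample complexity of a method as the least $n_0\ge d$ with the following property. On every balanced problem of dimension $d$ with $n\ge n_0$, and for every $\rho$, the loss is at most $\epsilon$ with probability at least $0.95$. For an iteration we take the limit superior of the losses. For (1) we require that a solution exists and that every solution qualifies.

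**Corollary 5.** *Let $d\ge C$ and $\gamma\ge1/2$.*

*(i) Fix $\gamma$ and $|\mathcal A|\ge2$, allow any state space, and let $\epsilon\le c$. The sample complexity is $\tilde\Theta(d/\epsilon^2+d^{3/2}/\epsilon)$ for the Bellman equation and for value iteration. It is $\tilde\Theta(d/\epsilon^2+d^2)$ for policy iteration.*

*(ii) For finite MDPs with at least $2d$ states and two actions, and $\epsilon\le cH$, the sample complexity of the Bellman equation is*
$$\tilde\Theta\big(dH^4/\epsilon^2+d^{3/2}H^3/\epsilon\big),$$
*where the hidden factors are polynomial in $\log(|\mathcal Z|H/\epsilon)$.*

*Proof.* The upper bounds follow from Theorems 1 and 2 with $\delta=1/40$, using (2) and $d^{3/2}/\epsilon\le d/\epsilon^2+d^2$. The lower bounds are Theorems 3 and 4, after duplicating actions and adding copies of $o$ as needed. ∎

## V. Conclusion

We determined the sample complexity of the unconstrained least-squares pseudo-MDP when the true transitions are linear. Its Bellman equation and value iteration need $d^{3/2}$ transitions at constant accuracy, while policy iteration needs $d^2$. The signed weights therefore need not be constrained, but the choice of solver matters.

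The lower bounds concern a given balanced sample. They do not rule out gains from designs tailored to the solver, or from other initializations of policy iteration. The horizon dependence is shown to be tight only for the Bellman equation, and misspecified features remain to be studied.

## Appendix: Proofs of the Upper Bounds

### A. Preliminaries

Let $[t]=\max\{-1,\min\{1,t\}\}$. Define $\Phi:\mathbb R^n\to\mathcal H$ by $\Phi a=\sum_ia_i\varphi(z_i)$. Since $\Phi\Phi^*=I-\lambda\Lambda^{-1}$, the operator norm satisfies $\|\Phi\|\le1$. Also $\|\Phi\|_{\rm HS}^2=d$, and $\pi(z)=\Phi^*\varphi(z)$ satisfies $\|\pi(z)\|_2\le\sigma$.

Let $\omega(V)\in\mathbb R^n$ have entries $V(X_i')-\mathcal PV(z_i)$. By A1, $(\mathcal PV(z_i))_i=\Phi^*\Lambda^{1/2}\xi(V)$. Hence
$$(\hat{\mathcal P}-\mathcal P)V=\langle\varphi,u(V)\rangle,\qquad u(V)=\Phi\omega(V)-\lambda\Lambda^{-1/2}\xi(V).\tag{5}$$
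The last term has norm at most $\|V\|_\infty$. So for $\|V\|_\infty\le1$,
$$\|u(V)\|\le\|\Phi\omega(V)\|+1\le3\sqrt n,\qquad|(\hat{\mathcal P}-\mathcal P)V(z)|\le|\pi(z)^\top\omega(V)|+\sigma.\tag{6}$$

Let $Z_t=(X_t,A_t)$ be a trajectory of the true MDP. For uniformly bounded functions $b_t$ on $\mathcal Z$, define
$$J(b_0,b_1,\dots)(x)=\sup\,\mathbb E\Big[\sum_{t\ge0}\gamma^t|b_t(Z_t)|\;\Big|\;X_0=x\Big],$$
where the supremum is over all history-dependent policies. Write $Jb$ when every $b_t$ equals $b$. We use two standard facts of dynamic programming.

- **(F1)** If $W$ is bounded and $W\le M(|b|+\gamma\mathcal PW)$, then $W\le Jb$. Equality holds in the hypothesis for $W=Jb$.
- **(F2)** If $W_0=0$ and $W_j\le M(|b_j|+\gamma\mathcal PW_{j-1})$ for $j\le k$, then $W_k\le J(b_k,\dots,b_1,0,\dots)$.

They will be combined with $|[Mq]-[Mq']|\le M|q-q'|$.

The first lemma removes the size of the state space. It is a change of measure in the spirit of [15].

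**Lemma 6.** *For each distribution $\rho'$ on $\mathcal X$ there is a distribution $\nu$ on $\mathcal Z$ with the following property. Let $\|b\|_{\rho'}$ be the $L^\ell(\nu)$ norm. For every policy started from $\rho'$ and every $b$,*
$$\gamma^t\,\mathbb E|b(Z_t)|\le e^{1-t/(2H)}\|b\|_{\rho'}.$$
*Consequently, $\int J(b_0,b_1,\dots)\,d\rho'\le9H\sup_t\|b_t\|_{\rho'}$.*

*Proof.* Note that $\gamma^t\le e^{-t/H}$. If $\ell\ge\log|\mathcal Z|$, take $\nu$ uniform, so that $\|b\|_\infty\le e\|b\|_{\rho'}$.

Otherwise $\ell\ge2H\log(2|\mathcal A|)$. Let $\nu_t$ be the law of $Z_t$ under uniformly random actions, and let $\nu=\sum_t2^{-t-1}\nu_t$. Under any policy, the law of $Z_t$ is at most $|\mathcal A|^{t+1}\nu_t\le(2|\mathcal A|)^{t+1}\nu$. Jensen's inequality gives $\mathbb E|b(Z_t)|\le e^{(t+1)/(2H)}\|b\|_{\rho'}$.

The last claim follows from $\sum_te^{-t/(2H)}\le3H$. ∎

We write $\|b\|_x$ when $\rho'$ is the point mass at $x$.

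**Lemma 7.** *Let $\mathcal V$ be a nonrandom class of functions from $\mathcal X$ to $[-1,1]$. Suppose that for all $x_1,\dots,x_n$ and $\tau\in[1/n,1]$, the set $\{(V(x_i))_i:V\in\mathcal V\}$ is covered by $\exp(E^2+D^2/\tau^2)$ balls of radius $\tau$ in the supremum norm. Then for every linear map $B$ from $\mathbb R^n$ to a Hilbert space,*
$$\Big(\mathbb E\sup_{V\in\mathcal V}\|B\omega(V)\|^\ell\Big)^{1/\ell}\le C\|B\|_{\rm HS}+C\|B\|\big(\sqrt\ell+E+D\log(2n)\big).$$

*Proof.* We use symmetrization, comparison of random signs with Gaussians, and Gaussian concentration [16]. By the first two it suffices to fix the next states and bound the $L^\ell$ norm of
$$F(g)=\sup_v\|B(g\odot v)\|.$$
Here $g$ is standard Gaussian in $\mathbb R^n$, $\odot$ is the entrywise product, and $v$ ranges over the vectors $(V(X_i'))_i$. Since $F$ is $\|B\|$-Lipschitz, its $L^\ell$ norm is at most $\mathbb EF+C\|B\|\sqrt\ell$.

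If $\|v\|_\infty\le\tau$, then $\|B(g\odot v)\|$ has mean at most $\tau\|B\|_{\rm HS}$ and is $\tau\|B\|$-Lipschitz in $g$. The maximum over $p$ such vectors therefore has mean at most $\tau(\|B\|_{\rm HS}+\|B\|\sqrt{2\log p})$.

Approximate each $v$ by centers $v^{(j)}$ of the covers of radius $2^{-j}$, for $1\le j\le j_*=\lfloor\log_2n\rfloor$, and put $v^{(0)}=0$. The differences $v^{(j)}-v^{(j-1)}$ have supremum norm at most $3\cdot2^{-j}$ and take at most $\exp(2E^2+2D^24^j)$ values. The remainder $v-v^{(j_*)}$ contributes at most $(2/n)\|B\|\,\mathbb E\|g\|_2\le2\|B\|$. Summing over $j$,
$$\mathbb EF\le3\|B\|_{\rm HS}+\|B\|(6E+6Dj_*+2).\qquad∎$$

For $s\in[0,1/(2H)]$ and $u\in\mathcal H$, define the $\gamma$-contraction
$$T_{s,u}V=\big[M(sr+\langle\varphi,u\rangle+\gamma\mathcal PV)\big].$$
We treat the two parts of Theorem 1 together, using the following classes.

- In case (i), set $K=1$. Let $\mathcal V(R)$ consist of the fixed points $V_{s,u}$ of $T_{s,u}$, for all $s$ and all $\|u\|\le R$.
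- In case (ii), set $K=\lceil H\log(2n)\rceil$ and $s=1/(2H)$. Let $\mathcal V(R)$ consist of the functions $T_{s,u_k}\cdots T_{s,u_1}0$, for all $k\ge0$ and all $\|u_j\|\le R$.

These classes do not depend on the observed next states.

**Lemma 8.** *In both cases $\mathcal V(R)$ satisfies the hypothesis of Lemma 7, with $E=C\sqrt\ell$ and $D=C\sqrt KHR\sigma\sqrt\ell$.*

*Proof.* The dual Sudakov inequality [9], [16, (3.15)] states the following. For a seminorm $|\cdot|$ on a finite-dimensional Euclidean space, any $t$-separated subset of the Euclidean ball of radius $R$ has log-cardinality at most $C(R\,\mathbb E|g|/t)^2$, where $g$ is standard Gaussian.

Given $x_1,\dots,x_n$, take $|u|=\max_i\|\langle\varphi,u\rangle\|_{x_i}$. On any finite-dimensional subspace of $\mathcal H$, each $\langle\varphi(z),g\rangle$ is Gaussian with variance at most $\sigma^2$. Hence
$$\mathbb E|g|\le\big(\mathbb E|g|^\ell\big)^{1/\ell}\le n^{1/\ell}\sigma\sqrt\ell\le e\sigma\sqrt\ell .$$
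Every finite set lies in such a subspace. So the ball of radius $R$ in $\mathcal H$ has a $\tau/(18H)$-net for $|\cdot|$ of log-cardinality at most $C(HR\sigma)^2\ell/\tau^2$.

In case (i), (F1) and Lemma 6 give
$$|V_{s,u}-V_{s',u'}|(x_i)\le H|s-s'|+9H|u-u'|.$$
Combine the net with $n+1$ equally spaced values of $s$.

In case (ii), dropping all but the last $K$ maps changes a function by at most $\gamma^K\le\tau/2$. By (F2) and Lemma 6, replacing each remaining $u_j$ by a net point changes the values at the $x_i$ by at most $\tau/2$. If the net has $p$ points, this produces at most $(K+1)p^K$ functions. Finally, $\log(K+1)\le C\ell$. ∎

### B. Proof of Theorem 1

*A good event.* Assume $\sqrt K\Delta\le c$. In particular,
$$\sqrt KH\sigma\sqrt\ell\log(2n)\le c.\tag{7}$$
Apply Lemmas 7 and 8 with $B=\Phi$, followed by Markov's inequality and (6). For each $R$, with probability at least $1-e^{-\ell}$,
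$$\sup_{V\in\mathcal V(R)}\|u(V)\|\le C_1\big(\sqrt d+\sqrt\ell+R\sqrt KH\sigma\sqrt\ell\log(2n)\big),$$
where $C_1\ge1$ is absolute. Put $R_0=4C_1(\sqrt d+\sqrt\ell)$ and take $c\le1/(4C_1)$. Outside an event of probability $4ne^{-\ell}$,
$$\sup_{V\in\mathcal V(R)}\|u(V)\|\le R/2\quad\text{for all }R=2^jR_0,\ \ 0\le j\le\lceil\log_2(3\sqrt n)\rceil.\tag{8}$$

Next define the bounded random function
$$G(z)=\sigma+\sup_{V\in\mathcal V(R_0)}|\pi(z)^\top\omega(V)|.$$
By (6), it dominates $|(\hat{\mathcal P}-\mathcal P)V|$ for all $V\in\mathcal V(R_0)$. Apply Lemma 7 with $B=\pi(z)^\top$, both of whose norms are at most $\sigma$. Using (7), for each fixed $z$ we get
$$\big(\mathbb EG(z)^\ell\big)^{1/\ell}\le C\sigma\big(\sqrt\ell+R_0\sqrt KH\sigma\sqrt\ell\log(2n)\big)\le C\sqrt K\Delta/H .$$
By Fubini's theorem and Markov's inequality, $\|G\|_\rho\le C\sqrt K\Delta/H$ with probability at least $1-e^{-\ell}$.

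We also need this bound at the random states $X_i'$. Define $G_i$ like $G$, but with the $i$th entry of $\pi(z)$ set to zero. Then $G_i$ satisfies the same moment bound, it is independent of $X_i'$, and $G\le G_i+2\sigma$. Conditioning on $X_i'$ gives $\|G\|_{X_i'}\le C\sqrt K\Delta/H$ with probability at least $1-e^{-\ell}$.

All these failure probabilities sum to at most $6ne^{-\ell}\le\delta$. By Lemma 6, for small enough $c$ we may therefore assume (8) and
$$\|G\|_\rho\le C\sqrt K\Delta/H,\qquad JG(X_i')\le1/4\quad(1\le i\le n).\tag{9}$$

*Part (i).* Call $V$ a *clipped solution* with parameter $s\in[0,1/(2H)]$ if
$$V=\big[M(sr+\gamma\hat{\mathcal P}V)\big].$$
By (5), such a $V$ equals $V_{s,\gamma u(V)}$. Let $R$ be the smallest radius in (8) with $\|u(V)\|\le R$, which exists by (6). Then $V\in\mathcal V(R)$, so $\|u(V)\|\le R/2$. Minimality forces $R=R_0$.

Thus $b=\gamma(\hat{\mathcal P}-\mathcal P)V$ satisfies $|b|\le G$. Since $V_{s,0}=sV^*\in[0,1/2]$, (F1) and (9) give
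$$|V-sV^*|\le JG,\qquad|V(X_i')|\le3/4\quad(1\le i\le n).\tag{10}$$

The function $\hat{\mathcal P}V$ depends only on the vector $(V(X_i'))_i$. Brouwer's theorem on $[-1,1]^n$ therefore yields a clipped solution with $s=1/(2H)$. By (10), clipping is inactive at every $X_i'$. So $r+2H\gamma\hat{\mathcal P}V$ solves (1).

Conversely, let $\hat Q$ be any solution of (1). Put $\hat V=M\hat Q$ and $U=\max\{2H,\max_i|\hat V(X_i')|\}$. Then $V=[\hat V/U]$ is a clipped solution with $s=1/U$. By (10), $\max_i|\hat V(X_i')|<U$, and so $U=2H$.

For the greedy policy $\alpha$ of $\hat Q$ we have
$$V=\big[(sr+b+\gamma\mathcal PV)_\alpha\big],\qquad sV^\alpha=\big[(sr+\gamma\mathcal PsV^\alpha)_\alpha\big].$$
By (F1), $|V-sV^\alpha|\le JG$. Together with (10), this gives $V^*-V^\alpha\le4H\,JG$. By Lemma 6 and (9), the loss is at most $36H^2\|G\|_\rho\le CH\Delta$.

*Part (ii).* Let $s=1/(2H)$ and $V_0=0$, and define
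$$q_{k+1}=sr+\gamma\hat{\mathcal P}V_k,\qquad V_{k+1}=[Mq_{k+1}].$$
By (5), $V_{k+1}=T_{s,\gamma u(V_k)}V_k$. By (8) and induction, every $V_k$ lies in $\mathcal V(R_0)$. Hence $|(\hat{\mathcal P}-\mathcal P)V_k|\le G$.

Let $q_k^\circ$ and $V_k^\circ$ be the same sequences with $\mathcal P$ in place of $\hat{\mathcal P}$. They take values in $[0,1/2]$. By (F2), $|V_k-V_k^\circ|\le JG$, and therefore
$$M|q_k-q_k^\circ|\le M(G+\gamma\mathcal PJG)=JG .$$
By (9), clipping is never active at any $X_i'$, so $\hat Q_k=2Hq_k$. Also $\|2Hq_k^\circ-Q^*\|_\infty\le H\gamma^k$. The greedy policy $\alpha$ of $\hat Q_k$ thus satisfies
$$V^*-Q^*_\alpha\le4H\,JG+2H\gamma^k .$$

The loss of $\alpha$ equals $\sum_t\gamma^t\,\mathbb E(V^*-Q^*_\alpha)(X_t)$ along its trajectory from $\rho$. Apply Lemma 6 to the policy that follows $\alpha$ for $t$ steps and then attains $JG$. This gives
$$\gamma^t\,\mathbb E\,JG(X_t)\le9He^{-t/(2H)}\|G\|_\rho .$$
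Summing over $t$ bounds the loss by $108H^3\|G\|_\rho+2H^2\gamma^k$, and (9) finishes the proof. ∎

The last calculation also gives the first row of the table, which is the phased method of [17]. Run the clipped recursion for $O(H\log(H/\epsilon))$ steps, with a new balanced sample at each step. Each iterate is independent of the sample applied to it. Lemma 7 for a single function then shows that $G=\max_k|(\hat{\mathcal P}_k-\mathcal P)V_k|$ has $\|G\|_\rho=\tilde O(\sigma)$. The matching lower bound already holds for tabular MDPs [18].

### C. Proof of Theorem 2

Let $\mathcal Q=\{r+\psi^\top w:w\in\mathbb R^d\}$, and let $\Pi$ be the set of greedy policies of its elements. Put $\mathcal G=\{q_\alpha:q\in\mathcal Q,\ \alpha\in\Pi\}\cup\{0\}$.

On $n$ given states, a policy in $\Pi$ is determined by the signs of at most $n|\mathcal A|^2$ affine functions of $w$. There are at most $(2n|\mathcal A|^2+1)^d$ such sign patterns. Consider the functions $(V-V')/\|V-V'\|_\infty$ for distinct $V,V'\in\mathcal G$. Their restrictions to the $n$ states lie in $[-1,1]^n$, and in a union of at most $(2n|\mathcal A|^2+1)^{2d}$ subspaces of dimension at most $2d+2$. The part of each subspace inside the cube has a $\tau$-net of size $(3/\tau)^{2d+2}$.

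So Lemma 7 applies with $E=C\sqrt{d\ell}$, $D=0$ and $B=\Phi$. By (5), with probability at least $1-\delta$,
$$\|(\hat{\mathcal P}-\mathcal P)(V-V')\|_\infty\le\eta\|V-V'\|_\infty\quad(V,V'\in\mathcal G),\qquad\eta=C\sigma\sqrt{d\ell}.\tag{11}$$
By hypothesis we may take $\eta\le1/(8H^3)$. Assume (11) and the good event of Theorem 1(i).

Since $\gamma(1+\eta)\le1-1/(2H)$, the maps $q\mapsto r+\gamma\hat{\mathcal P}Mq$ and $q\mapsto r+\gamma\hat{\mathcal P}q_\alpha$, for $\alpha\in\Pi$, are contractions of $\mathcal Q$. All their fixed points lie in $\mathcal Q$. Hence policy iteration is well defined, and (1) has a unique solution $\hat Q$. By (11) with $V'=0$, the function $\hat V=M\hat Q$ has supremum norm at most $2H$.

Thus $\hat V/(2H)$ is a clipped solution, and $b=\gamma(\hat{\mathcal P}-\mathcal P)\hat V$ satisfies $|b|\le2HG$. By (11), also $\|b\|_\infty\le2H\eta\le1$.

Let tildes refer to the true MDP with rewards $r+b$. Its optimal value function is $\hat V$. For $\alpha\in\Pi$ put
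$$\hat V^\alpha=(\hat Q^\alpha)_\alpha,\qquad\theta(\alpha)=\|\hat V-\tilde V^\alpha\|_\infty,\qquad\tau=\|\hat Q^\alpha-\tilde Q^\alpha\|_\infty .$$
We have
$$\hat Q^\alpha=r+b+\gamma\mathcal P\hat V^\alpha+\gamma(\hat{\mathcal P}-\mathcal P)(\hat V^\alpha-\hat V).$$
So (11) gives $\tau\le H\eta(\tau+\theta(\alpha))$, and hence $\tau\le2H\eta\,\theta(\alpha)$.

Let $\alpha'$ be the greedy policy of $\hat Q^\alpha$. We repeat the usual argument for approximate policy improvement. We have
$$(\tilde Q^\alpha)_{\alpha'}\ge M\tilde Q^\alpha-2\tau\ge\tilde V^\alpha-2\tau,$$
which implies $\tilde V^{\alpha'}\ge\tilde V^\alpha-2H\tau$. Therefore
$$\tilde V^{\alpha'}=\big(\tilde Q^\alpha+\gamma\mathcal P(\tilde V^{\alpha'}-\tilde V^\alpha)\big)_{\alpha'}\ge M\tilde Q^\alpha-2H\tau\ge\hat V-\gamma\theta(\alpha)-2H\tau .$$
It follows that
$$\theta(\alpha')\le(\gamma+4H^2\eta)\,\theta(\alpha)\le\Big(1-\frac1{2H}\Big)\theta(\alpha).$$

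Finally, $\theta(\alpha_0)\le4H$. Changing the rewards by $b$ changes every value function by at most $Jb$, so
$$V^*-V^{\alpha_k}\le\theta(\alpha_k)+2Jb .$$
By Lemma 6 and (9), $\int Jb\,d\rho\le18H^2\|G\|_\rho\le CH\Delta$. ∎

[^1]: Theorems 1 and 2 are proved in the Appendix. As usual, we assume that the suprema appearing there are measurable. This is automatic for finite state spaces.
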